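# Graph Rigidity Determines the Number of Frequencies That Identify a Generic, Fully Measured Reciprocal Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many frequency response samples are needed to identify the parameters of a reciprocal descriptor system $E\dot x=-(\sum_k\theta_kP_k)x+Bu$. All states are measured, $E$ is known and positive definite, and the $P_k$ are known, linearly independent and positive semidefinite. For a connected network driven at a single node, any $N$ distinct positive frequencies determine generic edge weights if and only if its graph is generically stress free in dimension $2N$. Thus one frequency is enough exactly for Laman sparse graphs, and two are enough for planar networks of any size. With one further generic frequency, the true network is the unique sparsest fit to the data. Corresponding counts are proved for rank one $P_k$ with one prescribed input satisfying a connectivity condition, and for $P_k$ of any rank with a generic input matrix. In the latter case, the low frequency orders of the absolute and relative sloppiness metrics are also determined.

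## I. Introduction

A frequency domain experiment excites finitely many frequencies, and these must be chosen before the parameters are known. For a large network, it matters whether their number has to grow with the size of the system.

Conditions for identifying network interconnections usually assume that the whole transfer function matrix (TFM) is available [2], [3]. For diffusively coupled networks with all nodes measured, Kivits and Van den Hof [4] give conditions under which one excitation signal suffices, provided it contains sufficiently many frequencies. Zhou [1] treats finitely many samples directly, for descriptor systems that depend on their parameters through a linear fractional transformation (LFT). He derives a rank test and a frequency search, both at a given parameter value. His a priori count is proportional to the system order, and he notes that the search usually needs far fewer frequencies. This suggests a question that does not appear to have been asked: can the least number of frequencies be read from the graph of the network?

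The closest earlier result concerns snapshots at one frequency. Rin, Shames, Petersen and Ratnam [5] observe that the equations for the admittances of a grid involve a rigidity matrix. They count the snapshots needed for a complete graph, assuming that the voltages are generic. Related counts for freely chosen matrix-vector products appear in [6]. With a single actuator, however, the voltages cannot be chosen and need not be generic. In a star driven at its centre, for instance, the phasors of the leaves lie on a circle for every choice of weights. Points on a conic are a classical source of rank loss in rigidity matrices [7].

Identifiable parameters may still be hard to estimate. Hierarchies of poorly determined, or sloppy, parameter combinations are traced to Vandermonde structure in [8], and metrics for them are proposed in [1].

In this paper, we show that the special position of the responses costs nothing in a fully measured, connected reciprocal network with known node capacities and generic weights. Any $N$ positive frequencies at one node determine as many parameter combinations as $2N$ freely chosen real voltage patterns. The required number of frequencies is therefore a rigidity invariant of the graph, and it is at most two for planar networks. For a generic input matrix, the numbers of stresses in successive dimensions also give the low frequency sloppiness hierarchy.

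The proof minimizes an energy over a compact level set of the edge length map, and takes the Lagrange multipliers as network parameters. Compact regular level sets were used in rigidity theory by Hendrickson [9], and multipliers of length constraints appear as Laplacian weights in [10]. The main difficulty is that the resulting network may have uncontrollable resonances. We handle these by a dimension estimate, which starts from a finiteness argument of the kind used by Friedland [11] for inverse eigenvalue problems.

The notation is as follows. The imaginary unit is $j$, and $e_v$ is a standard basis vector. The superscript $T$ denotes transposition without conjugation. A property is *generic* if it holds outside the zero set of a nonzero polynomial, which may depend on everything fixed beforehand. We write $f\asymp g$ if $f/g$ stays between two positive constants as $\tau\to0^+$.

## II. Problem Formulation and Preliminaries

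Consider the system $\Sigma$ given by

$$E\dot x(t)=-P(\theta)x(t)+Bu(t),\qquad y(t)=x(t),\qquad P(\theta)=\sum_{k=1}^q\theta_kP_k, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\theta\in\Theta=(0,\infty)^q$. All matrices are real, and only $\theta$ is unknown. The TFM is

$$H(\lambda,\theta)=(\lambda E+P(\theta))^{-1}B.$$

This is the LFT model of [1] with $A_{xx}=0$, $B_{xu}=B$, $B_{xv}=-I$, $C_{yx}=C_{zx}=I$ and no feedthrough. It satisfies the full normal rank hypothesis of [1] in its transposed form. By transposition, our results also apply when all states are independently excited and only $B^Tx$ is measured.

Three issues are studied:

- the least number of frequencies that determine $\theta$;
- the dependence of this number on the graph of a network;
- the orders of the sloppiness metrics at low frequencies.

The following assumptions hold throughout.

**A1)** $E$ is symmetric and positive definite.

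**A2)** $P_1,\dots,P_q$ are symmetric, positive semidefinite and linearly independent.

The frequencies $\omega_1,\dots,\omega_N$ are always distinct and positive, so the samples $H(j\omega_i,\theta)$ exist for every $\theta\in\mathbb R^q$. Let $X(\theta)\in\mathbb R^{n\times2Nm}$ list their real and imaginary parts side by side.

**Definition 1.** The system is *globally identifiable at $\theta$* from these frequencies if no other element of $\Theta$ gives the same samples.

**Definition 2.** For $X\in\mathbb R^{n\times d}$, let

$$\mathcal S(X)=\{\xi\in\mathbb R^q: P(\xi)X=0\}.$$

Put $s_0=q$, and

$$s_d=\min_{X\in\mathbb R^{n\times d}}\dim\mathcal S(X),\qquad d^*=\min\{d:s_d=0\}.$$

A real or complex $n\times d$ matrix $X$ is *regular* if, for every $K\subseteq\{1,\dots,q\}$, the span of $\{P_kX:k\in K\}$ has the largest dimension attained by any $n\times d$ matrix.

Regularity is expressed by the nonvanishing of minors with real coefficients. It is therefore a Zariski open condition, and the maximal dimensions are the same over $\mathbb R$ and $\mathbb C$. It is preserved by right multiplication with an invertible matrix. A real regular $X$ has $\dim\mathcal S(X)=s_d$.

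The sequence $s_d$ decreases strictly until it reaches zero. Indeed, if $0\ne\xi\in\mathcal S(X)$, we can append to $X$ a column outside $\ker P(\xi)$.

The identity

$$H(\lambda,\theta')-H(\lambda,\theta)=-(\lambda E+P(\theta'))^{-1}P(\theta'-\theta)H(\lambda,\theta) \tag{2}$$

gives at once the form that the rank test of [1] takes here.

**Lemma 1.** *Two vectors $\theta,\theta'\in\mathbb R^q$ give the same samples if and only if $\theta'-\theta\in\mathcal S(X(\theta))$. In particular, if $2Nm<d^*$, then no parameter value is identifiable, even locally, for any frequencies or any $B$.*

We also use the following standard facts about complex algebraic sets [12]. The dimension of a set means that of its Zariski closure.

**Lemma 2.**

1. *If an irreducible algebraic set of dimension $r$ is cut by $p$ polynomial equations, every irreducible component of the result has dimension at least $r-p$.*
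2. *If a polynomial map on a constructible set has an image of dimension at most $r$ and fibres of dimension at most $p$, then that set has dimension at most $r+p$.*
3. *If $q$ homogeneous polynomials of positive degrees on $\mathbb C^q$ have only the origin as a common zero, they define a finite map. Such a map has finite fibres and sends each algebraic set onto an algebraic set of the same dimension.*

## III. Parameter Identifiability

This section shows that the bound of Lemma 1 is attained. We first simplify the coordinates.

Let the columns of $Q$ be an orthonormal basis of the sum of the ranges of the matrices $E^{-1/2}P_kE^{-1/2}$. Set

$$\hat P_k=Q^TE^{-1/2}P_kE^{-1/2}Q,\qquad \hat B=Q^TE^{-1/2}B,\qquad \hat X=Q^TE^{1/2}X.$$

Then $P_kX=E^{1/2}Q\hat P_k\hat X$, and

$$\hat H:=Q^TE^{1/2}H=(\lambda I+\hat P(\theta))^{-1}\hat B.$$

Moreover, $H-E^{-1/2}Q\hat H$ does not depend on $\theta$. The maps $X\mapsto\hat X$ and $B\mapsto\hat B$ are onto, so this substitution preserves regularity, the numbers $s_d$ and genericity. We may therefore work with a *normalized* system, meaning that $E=I$ and $\sum_kP_k$ is positive definite.

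**Lemma 3.** *Let $\Sigma$ be normalized. For any $\lambda_1,\dots,\lambda_d\in\mathbb R$ and $f_1,\dots,f_d\in\mathbb R^n$, there are $\theta\in\mathbb R^q$ and a regular real matrix $[x_1\ \cdots\ x_d]$ such that*

$$(P(\theta)+\lambda_iI)x_i=f_i,\qquad i=1,\dots,d.$$

The matrices $P(\theta)+\lambda_iI$ in this lemma may be singular, so the $x_i$ need not be values of a TFM. To overcome this for a prescribed actuator, we introduce one more assumption.

**A3)** $B=b$ is a single column, and $P_k=a_ka_k^T$ for vectors $a_k$. With $a_0=b$, the graph on $\{0,1,\dots,q\}$ that joins $k$ and $l$ when $a_k^TE^{-1}a_l\neq0$ is connected.

Normalization does not change this graph. The next lemma says that prescribing $c$ uncontrollable modes costs more than $c$ parameters.

**Lemma 4.** *Let $\Sigma$ be normalized and satisfy A3). Fix nonzero complex numbers $\mu_1,\dots,\mu_c$, with $c\ge1$ and repetitions allowed. Consider the $\theta\in\mathbb C^q$ for which there are linearly independent $u_1,\dots,u_c\in\mathbb C^n$ with*

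$$P(\theta)u_i=\mu_iu_i,\qquad u_i^Tb=0,\qquad i=1,\dots,c.$$

*This set is empty or has dimension at most $q-c-1$.*

These two lemmas lead to the main result.

**Theorem 1.** *Assume A3), and fix any $N$ distinct positive frequencies. For generic $\theta$, the matrix $X(\theta)$ is regular, and the vectors in $\mathbb R^q$ with the same samples as $\theta$ form an affine space of dimension $s_{2N}$. Hence $\Sigma$ is globally identifiable at generic $\theta$ if and only if*

$$N\ge\lceil d^*/2\rceil .$$

Only $\theta$ has to be generic. The frequencies, the actuator and $E$ are prescribed. Since regularity covers every subset of the parameters, the best possible rank is also attained when some of them are known. In the identifiable case, $\theta$ is recovered from the linear equations

$$P(\theta)H_i=b-j\omega_iEH_i,$$

where $H_i$ is the $i$-th sample.

If the input matrix is generic, the rank one assumption can be dropped.

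**Theorem 2.** *Assume only A1) and A2). For every $d\ge1$, the matrix*

$$[V\ \ P(\theta)V\ \ \cdots\ \ P(\theta)^{d-1}V] \tag{3}$$

*of the normalized system is regular for generic $(\theta,V)\in\mathbb R^q\times\mathbb R^{n\times m}$. For any $N$ distinct positive frequencies, $X(\theta)$ is regular for generic $(\theta,B)$. Hence $\Sigma$ is globally identifiable for generic $(\theta,B)$ if and only if $N\ge\lceil d^*/(2m)\rceil$.*

Higher order dynamics can be handled at the price of excluding some frequencies.

**Corollary 1.** *Assume A3), and replace the TFM by $(Y(\lambda)+P(\theta))^{-1}b$. Here $Y$ is a known real rational matrix such that $Y(\lambda)/\lambda\to E$ either as $\lambda\to0$ or as $\lambda\to\infty$. Fix $\omega_1,\dots,\omega_N$. For all but finitely many $\tau>0$, the sample matrix at $\tau\omega_1,\dots,\tau\omega_N$ is regular for generic $\theta$. The least number of frequencies is again $\lceil d^*/2\rceil$.*

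This includes $Y(\lambda)=\lambda^2M+\lambda D$ with known masses and known positive definite damping, as in spring networks and linearized swing equations.

## IV. Determination of the Number of Frequency Samples

Let $G$ be a simple graph with $q\ge1$ edges on the vertices $0,1,\dots,n$. Vertex $0$ is the ground and may be isolated. The other vertices are the nodes. By the *network on $G$* we mean system (1) with a positive diagonal $E$, with $b=e_1$, and with one element

$$P_{uv}=(e_u-e_v)(e_u-e_v)^T$$

for each edge $uv$, where $e_0=0$. Any node may be labelled $1$. RC circuits, thermal networks and undirected consensus systems have this form. The network is called *connected*, or *planar*, if $G-0$ is.

Given points $p_0,\dots,p_n\in\mathbb R^d$, a *stress* of $G$ is a vector $\xi\in\mathbb R^q$ such that

$$\sum_{v:\,uv\in G}\xi_{uv}(p_u-p_v)=0\qquad\text{for every vertex }u. \tag{4}$$

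The graph is *generically $d$-stress free* if generic points admit only $\xi=0$. Two known results are needed.

- A graph is generically 2-stress free if and only if it is *Laman sparse*, that is, every subgraph on $n'\ge2$ vertices has at most $2n'-3$ edges (Pollaczek-Geiringer and Laman [13]).
- A graph with no $K_6$ minor is generically 4-stress free (Nevo [14]).

**Theorem 3.** *For a connected network on $G$, the number $s_d$ is the dimension of the space of stresses of $G$ at generic points of $\mathbb R^d$. Any $N$ distinct positive frequencies determine generic edge weights if and only if $G$ is generically $2N$-stress free. In particular, for generic weights:*

1. *One frequency suffices if and only if $G$ is Laman sparse.*
2. *Two frequencies suffice if $G$ has no $K_6$ minor. This covers every planar network, with any set of nodes joined to the ground.*
3. *$N$ frequencies suffice if every subgraph of $G$ has a vertex of degree at most $2N$.*

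By the last item, an ungrounded square grid needs one frequency. A three dimensional cubic grid needs at most two, even with an unknown leak at every node. The nodes may all have the same capacity.

The rank one assumption cannot be dropped for a prescribed actuator. Take $E=I$ and two copies of $K_4$ that share their six weights. In each copy, ground the first node through a separate unknown weight, and drive both first nodes by the same input. Here $s_2=0$, because two generic planar placements of $K_4$ have no common nonzero stress. The responses of the two copies, however, are complex multiples of one vector in $\mathbb C^4$. This vector is a single planar placement of $K_4$, which always has a nonzero stress. So one frequency never suffices, although two do generically, by Theorem 3 applied to each copy.

When the graph is also unknown, one more frequency is enough.

**Theorem 4.** *Consider a connected network on a generically $2N$-stress free graph with $q$ edges, and fix $\omega_1,\dots,\omega_N$. For generic $\theta\in\Theta$ and all but finitely many $\omega_{N+1}$, no other network with the same $E$ and $b$ and at most $q$ edges has the same $N+1$ samples. This holds even if the other network may have negative weights.*

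*The extra frequency cannot be omitted in general. Suppose $G-0$ is a planar triangulation with $n\ge5$ nodes, all joined to the ground. For any two frequencies and generic $\theta\in\Theta$, another network with at most $q$ edges and positive weights has the same two samples.*

## V. Orders of Sloppy Parameter Combinations

Let $J$ be the derivative of the stacked samples with respect to $\theta$. To first order, the parameter changes that move the samples by at most $\varepsilon$ form the ellipsoid

$$\{\xi\in\mathbb R^q:\|J\xi\|_F\le\varepsilon\}.$$

Write its semi-axes as $\varepsilon\alpha_1\ge\cdots\ge\varepsilon\alpha_q$, allowing infinite values. For the Frobenius and Euclidean norms, the sloppiness metrics of [1] are evaluated on this ellipsoid. We take the resulting expressions as their definition:

$$\mathrm{Sm}^{[a]}=\alpha_1,\qquad \mathrm{Sm}^{[r,k]}=\alpha_k/\alpha_{k+1},\quad 1\le k<q.$$

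**Theorem 5.** *Assume A1), A2) and $2Nm\ge d^*$. Sample at $\tau\omega_1,\dots,\tau\omega_N$, and let $\tau\to0^+$.*

1. *For every $\theta\in\Theta$ and every $B$, the quantity $\tau^l\alpha_k$ is bounded away from zero whenever $k\le s_{lm}$.*
2. *For generic $(\theta,B)$, these bounds are attained:*
$$\alpha_k\asymp\tau^{-l}\qquad\text{for }s_{(l+1)m}<k\le s_{lm}.$$
*Consequently,*
$$\mathrm{Sm}^{[a]}\asymp\tau^{\,1-\lceil d^*/m\rceil},\qquad
\mathrm{Sm}^{[r,k]}\asymp\begin{cases}\tau^{-1},&k\in\{s_m,s_{2m},\dots\},\\ 1,&\text{otherwise.}\end{cases}$$

For network elements and one generic input vector, the gaps in the sloppiness spectrum thus occur exactly at the numbers of independent stresses in dimensions $1,2,3,\dots$. These orders do not depend on $N$, so additional low frequencies do not improve them.

As an example, take a fully grounded planar triangulation with $n\ge4$, so that $q=4n-6$ and $s_4=0$. If $\xi\in\mathcal S(X)$, symmetry makes $P(\xi)x$ orthogonal to the columns of $X$ for every $x$. Hence $s_d-s_{d+1}\le n-d$. These bounds for $d=0,1,2,3$ add up to $q$, so all four are equalities. The ellipsoid therefore has $n$, $n-1$, $n-2$ and $n-3$ axes of orders $1$, $\tau^{-1}$, $\tau^{-2}$ and $\tau^{-3}$, respectively.

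The second part of Theorem 5 needs a generic input matrix. For the edges $01$ and $12$ with $b=e_1$, we have $s_1=0$. Yet edge $12$ carries no current at zero frequency, so $\alpha_1\to\infty$.

## VI. Concluding Remarks

For fully measured, connected reciprocal networks with generic weights, each frequency applied at one node is worth exactly two dimensions of generic rigidity. This gives the least number of frequencies from the graph alone, and allows the frequencies to be chosen in advance. With a generic input matrix, the same invariants give the low frequency orders of the sloppiness metrics. The constants in those estimates may depend on the network size.

The arguments do not cover unmeasured states, a singular or unknown $E$, or the exact count for several prescribed actuators. The exact sloppiness orders for a prescribed actuator also remain open.

## Appendix: Proofs of the Technical Results

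**Proof of Lemma 3.** On $\mathbb R^{n\times d}$, put $g_k(X)=\frac12\operatorname{tr}(X^TP_kX)$. Its gradient is $P_kX$. Call a nonempty index set $K$ *independent* if the matrices $P_kX$, $k\in K$, are linearly independent for some $X$. A matrix is regular exactly when $g_K=(g_k)_{k\in K}$ is a submersion there for every independent $K$.

For such a $K$, the map $g_K$ is a submersion outside a proper algebraic subset. Its critical values form a null set by Sard's theorem, and the preimage of a null set under a submersion is null. Hence there is an $X_0$ such that $g_K(X_0)$ is a regular value for every independent $K$. Every point of

$$F=\{X:g_k(X)=g_k(X_0),\ k=1,\dots,q\}$$

is then regular. The set $F$ is compact, because $\sum_kg_k$ is a positive definite quadratic form.

Let $X_*$ minimize

$$\phi(X)=\sum_{i=1}^d\Big(\tfrac12\lambda_i\|x_i\|^2-f_i^Tx_i\Big)$$

on $F$. The derivative of $(g_1,\dots,g_q)$ has maximal rank at $X_*$, so its rank is constant nearby. By the constant rank theorem, $F$ is a manifold near $X_*$, with normal space spanned by the $P_kX_*$. Thus

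$$\nabla\phi(X_*)+\sum_k\theta_kP_kX_*=0$$

for some real $\theta$. The columns of this identity are the required equations. ◇

**Proof of Lemma 4.** We may assume $c\le n$. Put

$$\pi(t)=\prod_{i=1}^c(t-\mu_i),\qquad \chi_\theta(t)=\det(tI-P(\theta)).$$

Let $\rho_\theta$ be the quotient in the division of $\chi_\theta$ by $\pi$. Its coefficients are polynomials in $\theta$. Define the algebraic set

$$\mathcal T=\{\theta\in\mathbb C^q:\ \chi_\theta=\pi\rho_\theta,\ \ \rho_\theta(P(\theta))b=0\}.$$

Suppose that $\theta$ and $U=[u_1\ \cdots\ u_c]$ are as in the lemma. Then $U^T$ is onto and $U^TP(\theta)=\operatorname{diag}(\mu_i)U^T$. So $\ker U^T$ is invariant under $P(\theta)$, the restriction has characteristic polynomial $\chi_\theta/\pi$, and $b\in\ker U^T$. The Cayley–Hamilton theorem gives $\theta\in\mathcal T$.

It remains to exclude an irreducible component $W$ of $\mathcal T$ with $\dim W\ge q-c$. Suppose that one exists.

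*Step 1: $W$ contains a point with exactly $c$ nonzero entries.* The vectors $a_1,\dots,a_q$ span $\mathbb R^n$. Number them so that $a_1,\dots,a_n$ is a basis. For $\theta$ with support $K\subseteq\{1,\dots,n\}$, let $A_K=[a_k]_{k\in K}$ and $\Delta_K=\operatorname{diag}(\theta_k)_{k\in K}$. Then $P(\theta)=A_K\Delta_KA_K^T$, and

$$\chi_\theta(t)=t^{\,n-|K|}\det(tI-A_K^TA_K\Delta_K). \tag{a1}$$

The matrix $A_K^TA_K\Delta_K$ is invertible, since $A_K$ is real and has full column rank.

Consider the map

$$\mathcal F(\theta)=(\chi_\theta,\theta_{n+1},\dots,\theta_q),$$

where $\chi_\theta$ stands for its $n$ nonleading coefficients. Its $q$ components are homogeneous, and by (a1) they vanish together only at $\theta=0$. So $\mathcal F$ is finite by Lemma 2.

The closed set $\mathcal F(W)$ has dimension at least $q-c$. It lies in the affine space of pairs $(\pi\rho,\eta)$, with $\rho$ monic of degree $n-c$ and $\eta\in\mathbb C^{q-n}$. That space has dimension $q-c$, so it equals $\mathcal F(W)$. Hence some $\theta^0\in W$ satisfies

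$$\mathcal F(\theta^0)=(t^{n-c}\pi,0).$$

Since $\pi(0)\neq0$, (a1) shows that the support $K$ of $\theta^0$ has $c$ elements. From now on, $A_K$ and $\Delta_K$ refer to this point.

Any $\theta\in W$ supported within $K$ has $\chi_\theta$ divisible by both $t^{n-c}$ and $\pi$. It therefore lies in the same fibre of $\mathcal F$ as $\theta^0$. So there are only finitely many such points.

*Step 2: a path from $b$ to $K$ can be switched on within $W$.* In the graph of A3), choose a shortest path $0=k_0,k_1,\dots,k_\ell,k_{\ell+1}$ from $0$ to the set $K$, where $\ell\ge0$. Write $w_i=a_{k_i}$ for $0\le i\le\ell$. Consecutive $w_i$ are not orthogonal, and by minimality nonconsecutive ones are orthogonal. Also,

$$A_K^Tw_i=0\quad(i<\ell),\qquad A_K^Tw_\ell\ne0. \tag{a2}$$

Cut $W$ by the $q-c-\ell$ equations $\theta_k=0$ for $k\notin K\cup\{k_1,\dots,k_\ell\}$. Let $W'$ be an irreducible component of the result that contains $\theta^0$. Then $\dim W'\ge\ell$.

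None of $\theta_{k_1},\dots,\theta_{k_\ell}$ vanishes identically on $W'$. Otherwise, setting the other $\ell-1$ of them to zero would leave a set of positive dimension through $\theta^0$, all of whose points are supported within $K$. This contradicts Step 1. So these $\ell$ coordinates are simultaneously nonzero on a dense open subset of $W'$.

*Step 3: contradiction.* Take $\theta$ in this dense subset. For $i<\ell$, the orthogonality relations give

$$P(\theta)w_i\in\theta_{k_{i+1}}(w_{i+1}^Tw_i)\,w_{i+1}+\operatorname{span}\{w_0,\dots,w_i\},$$

where the coefficient of $w_{i+1}$ is nonzero. The kernel of $\rho_\theta(P(\theta))$ is invariant under $P(\theta)$ and contains $w_0=b$. By induction, it contains $w_\ell$.

The polynomial identity $\rho_\theta(P(\theta))w_\ell=0$ extends to all of $W'$. At $\theta^0$ it reads $P(\theta^0)^{n-c}w_\ell=0$. Multiplying by $A_K^T$ gives

$$(A_K^TA_K\Delta_K)^{n-c}A_K^Tw_\ell=0.$$

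The first factor is invertible, so this contradicts (a2). ◇

**Proof of Theorem 1.** Normalize the system. Let $d=2N$, and let $\lambda_1,\dots,\lambda_d$ be the *real* numbers $\pm\omega_i$. They are distinct and nonzero. Define

$$Z=\{(\theta,X)\in\mathbb C^q\times\mathbb C^{n\times d}:\ (P(\theta)+\lambda_iI)x_i=b,\ i=1,\dots,d\}.$$

This set is given by $nd$ equations, so each irreducible component has dimension at least $q$. Let $Z^0$ be the open subset on which every $P(\theta)+\lambda_iI$ is invertible.

Divide $Z\setminus Z^0$ into finitely many constructible pieces according to the numbers

$$c_i=\dim\ker(P(\theta)+\lambda_iI).$$

Consider a nonempty piece, and let $c=\sum_ic_i\ge1$. A vector $u$ in the $i$-th kernel satisfies

$$u^Tb=u^T(P(\theta)+\lambda_iI)x_i=0.$$

Apply Lemma 4, listing each $-\lambda_i$ exactly $c_i$ times. It shows that the projection of this piece to $\theta$ has dimension at most $q-c-1$. The fibres are affine spaces of dimension $c$. Hence $Z\setminus Z^0$ has dimension at most $q-1$, and $Z^0$ is Zariski dense in $Z$.

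The points of $Z$ with regular $X$ form a Zariski open subset, which is nonempty by Lemma 3. It therefore contains a point $(\theta^1,X^1)$ of $Z^0$. Now

$$(P(j\theta^1)+j\lambda_iI)^{-1}b=-jx_i^1.$$

So the matrix with columns $H(\pm j\omega_i,\theta)$ is defined and regular at the complex point $\theta=j\theta^1$.

Choose finitely many minors that witness this regularity. Their product is a nonzero rational function of $\theta$, so it is nonzero at generic real $\theta$. For real $\theta$, the columns $H(\pm j\omega_i,\theta)$ are conjugate in pairs, and their matrix equals $X(\theta)$ times a constant invertible matrix. Thus $X(\theta)$ is generically regular. The remaining claims follow from Lemma 1. ◇

**Proof of Theorem 2.** Normalize the system and fix distinct nonzero real numbers $\lambda_1,\dots,\lambda_d$. Let $Z$ be the set of complex $(\theta,B,X_1,\dots,X_d)$ satisfying

$$(P(\theta)+\lambda_iI)X_i=B,\qquad i=1,\dots,d.$$

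Each irreducible component has dimension at least $q+nm$.

On a piece where the kernels have total dimension $c\ge1$, the vector $\theta$ is a zero of $\prod_i\det(P(\theta)+\lambda_iI)$. This polynomial is nonzero at $\theta=0$. Given $\theta$, the columns of $B$ are annihilated by $c$ independent kernel vectors, which leaves $(n-c)m$ dimensions. Given $\theta$ and $B$, the $X_i$ have $cm$ dimensions. The piece therefore has dimension at most $q+nm-1$.

Apply Lemma 3 with each $\lambda_i$ repeated $m$ times and with any real $B$. As in the preceding proof, it follows that

$$[(P(\theta)+\lambda_1I)^{-1}B\ \ \cdots\ \ (P(\theta)+\lambda_dI)^{-1}B] \tag{a3}$$

is defined and regular for some complex $(\theta,B)$.

Put $V=\prod_i(P(\theta)+\lambda_iI)^{-1}B$. The polynomials $\prod_{l\ne i}(t+\lambda_l)$ form a basis of the polynomials of degree less than $d$. Hence (a3) equals (3) times an invertible matrix. So (3) is regular at one complex point, and therefore at generic real $(\theta,V)$.

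This relation between (a3) and (3) holds for any distinct complex $\lambda_i$. Take $d=2N$ and the points $\pm j\omega_i$. For a real $(\theta,V)$ at which (3) is regular, set

$$B=\prod_{i=1}^N(P(\theta)^2+\omega_i^2I)\,V.$$

Then $X(\theta)$ is regular at this pair $(\theta,B)$, and hence generically. Lemma 1 completes the proof. ◇

**Proof of Corollary 1.** Denote the new TFM by $H_Y$. By Theorem 1, fix a real $\theta$ for which $X(\theta)$ is regular. The vectors

$$\tau H_Y(\pm j\tau\omega_i,\tau\theta)=\big(Y(\pm j\tau\omega_i)/\tau+P(\theta)\big)^{-1}b$$

are rational in $\tau$. They tend to $H(\pm j\omega_i,\theta)$ as $\tau\to0$ or $\tau\to\infty$, according to the hypothesis. Their matrix is therefore defined and regular for all but finitely many $\tau$.

For each remaining $\tau$, regularity at the point $\tau\theta$ implies generic regularity. Identity (2) holds with $Y(\lambda)$ in place of $\lambda E$ wherever the samples exist, which gives the count. ◇

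**Proof of Theorem 3.** Two distinct edges are adjacent in the graph of A3) exactly when they share a node. The index $0$ is adjacent to the edges at node $1$. Since $G-0$ is connected, A3) holds.

Let $p_v$ be row $v$ of $X$, and let $p_0=0$. Then $P(\xi)X=0$ is (4) at the nodes, and summing these equations gives (4) at the ground. Stresses are unchanged by translation, so $s_d$ is the generic dimension of the stress space. Theorem 1 now gives the criterion.

Items 1 and 2 follow from [13] and [14]. For the planar case, note that a $K_6$ minor of $G$ would give a $K_5$ minor of $G-0$.

For item 3, the support of a nonzero stress would have a vertex with between $1$ and $2N$ edges. At generic points of $\mathbb R^{2N}$, the edge vectors at that vertex are linearly independent, which contradicts (4). ◇

**Proof of Theorem 4.** We first show that the network is controllable for generic $\theta\in\Theta$. If it is uncontrollable at $\theta$, the eigenvector test gives a $z\ne0$ with $P(\theta)z=\mu Ez$ and $z^Tb=0$.

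If $\mu=0$, positivity of the weights and connectedness make $z$ constant, and $z_1=0$ is a contradiction. If $\mu\neq0$, then $E^{1/2}z$ lies in the range of $Q$. After normalization, $\theta/\mu$ therefore belongs to the set in Lemma 4 with $c=1$ and $\mu_1=1$. The cone over that set has dimension at most $q-1$, which proves generic controllability. Consequently, for generic $\theta$,

$$w^TH(\lambda,\theta)\not\equiv0\qquad\text{for every constant }w\neq0. \tag{a4}$$

Networks with fewer than $q$ edges produce, at $\omega_1,\dots,\omega_N$, a semialgebraic set of samples of dimension less than $q$. The sample map of $G$ is injective on the generic set where $X(\theta)$ is regular. So, for generic $\theta$, no network with fewer than $q$ edges fits these samples.

On any fixed set of $q$ edges, the fitting weights form an affine space or the empty set, by Lemma 1 applied to the complete graph. This space contains no line, since a line would contain a point with a zero weight. Hence only finitely many networks with at most $q$ edges fit the first $N$ samples.

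For each of these other than the true network, the matrix $P$ differs from $P(\theta)$ by a nonzero matrix $\Delta$. By (a4), the rational function $\Delta H(\lambda,\theta)$ has finitely many zeros. By (2), any $j\omega_{N+1}$ that avoids all these zeros excludes every competitor.

For the second assertion, $G$ has $4n-6$ edges, and $\mathcal S(X(\theta))=0$ for generic $\theta$. Since $n\ge5$, some pair of nodes $u,v$ is not an edge. The bounds $s_d-s_{d+1}\le n-d$ of Section V, applied to $G+uv$, show that this larger graph has a nonzero stress $\xi$ at $X(\theta)$. Necessarily $\xi_{uv}\ne0$, and we scale it to $1$.

We have $p_u\ne p_v$ for generic $\theta$, by (a4) and the identity $H(j\omega_1,t\theta)=t^{-1}H(j\omega_1/t,\theta)$. Since

$$0=\operatorname{tr}\big(X(\theta)^TP(\xi)X(\theta)\big)=\sum_{u'v'\in G+uv}\xi_{u'v'}\|p_{u'}-p_{v'}\|^2,$$

some edge of $G$ has negative stress. Put $\theta_{uv}=0$, and increase $t$ from zero until a weight of $G$ in $\theta+t\xi$ first vanishes. After deleting zero edges, this is a different network with at most $q$ edges, positive weights and the same samples. ◇

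**Proof of Theorem 5.** Normalization changes $\|J\xi\|_F$ only by factors bounded independently of $\tau$ and $\xi$. We may therefore assume it, so that $P=P(\theta)$ is invertible. Near $\lambda=0$,

$$H(\lambda,\theta)=\sum_{l\ge0}(-\lambda)^lR_l,\qquad R_l=P^{-l-1}B.$$

By (2), the $i$-th block of $J\xi$ is

$$-(j\tau\omega_iI+P)^{-1}\sum_{l\ge0}(-j\tau\omega_i)^lP(\xi)R_l. \tag{a5}$$

Let $\mathcal S_0=\mathbb R^q$ and $\mathcal S_l=\mathcal S([R_0\ \cdots\ R_{l-1}])$. Then $\dim\mathcal S_l\ge s_{lm}$, and $\|J\xi\|_F=O(\tau^l)\|\xi\|$ on $\mathcal S_l$. The min-max principle for singular values gives the first part.

Up to the order of its blocks, $[R_0\ \cdots\ R_{l-1}]$ is the matrix (3) with $d=l$ and $V=P^{-l}B$. By Theorem 2, for generic $(\theta,B)$ we have $\dim\mathcal S_l=s_{lm}$ for all $l\le2N$. In particular, $\mathcal S_{2N}=0$.

Write $\xi=\sum_{l<2N}\xi_l$, where $\xi_l$ lies in the orthogonal complement of $\mathcal S_{l+1}$ in $\mathcal S_l$. Define $L_\tau\xi=\sum_l\tau^{-l}\xi_l$. By (a5), $JL_\tau$ converges to the linear map whose $i$-th block is

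$$-P^{-1}\sum_{l<2N}(-j\omega_i)^lP(\xi_l)R_l.$$

This limit is injective. Indeed, if all blocks vanish, the real matrix polynomial $\sum_{l<2N}(-\lambda)^lP(\xi_l)R_l$ vanishes at the $2N$ points $\pm j\omega_i$, so it is identically zero. Then $\xi_l\in\mathcal S_{l+1}$ for every $l$, which forces $\xi=0$.

It follows that $\|J\xi\|_F\asymp\|L_\tau^{-1}\xi\|$ uniformly in $\xi\ne0$. The singular values of $L_\tau^{-1}$ are $\tau^l$, with multiplicities $s_{lm}-s_{(l+1)m}$. This gives the orders of the $\alpha_k$. The formulas for the metrics follow because $s_d$ decreases strictly until it reaches zero. ◇
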